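# Lower Bounds under ETH for Network Satisfaction over Symmetric Relation Algebras with Normal Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky and Knäuer gave two criteria for NP-hardness of the network satisfaction problem of a finite relation algebra with a normal representation. We ask how far the conclusion can be strengthened for networks with $n$ nodes. All lower bounds assume the Exponential Time Hypothesis (ETH). For symmetric algebras with a flexible atom we prove a gap theorem: the problem can be solved in time $2^{O(n\log n)}$, or it requires time $2^{n^{2-o(1)}}$. The first bound cannot be lowered, and the $o(1)$ in the second cannot be removed. Without a flexible atom the gap fails: a symmetric five-atom algebra with a normal representation has complexity $2^{\Theta(n^{3/2})}$. All these behaviours occur under each of the two criteria.

## 1 Introduction

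Qualitative calculi for time and space, such as Allen's Interval Algebra and RCC8, are finite relation algebras. The basic reasoning task for such an algebra $\mathbf A$ is its network satisfaction problem $\mathrm{NSP}(\mathbf A)$. If $\mathbf A$ has a *normal representation* $\mathfrak B$ [11], this problem is in NP, and exhaustive search solves it in time $2^{O(n^2)}$ on networks with $n$ nodes. Bodirsky and Knäuer [4] proved NP-hardness under either of the following conditions.

- **(I)** $\mathfrak B$ has a non-trivial equivalence relation with finitely many classes.
- **(II)** $\mathrm{Aut}(\mathfrak B)$ is primitive, $|B|>2$, and the triple $(a,a,a)$ is forbidden for some symmetric atom $a$.

Dichotomies between P and NP-completeness have since been proved for symmetric algebras with a flexible atom [5], for algebras with at most four atoms [3], and for symmetric algebras with a normal representation [6]. The last paper also announces the dichotomy without symmetry.

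Much less is known about the time that the hard cases need. According to the recent account in [15], the best lower bounds for qualitative reasoning problems exclude only time $2^{o(n)}$ under ETH [13]. The bounds of the form $2^{\Omega(w\log w)}$ in [10] concern the treewidth $w$ and give no such bound in $n$.

We say that a problem *has complexity* $2^{\Theta(t(n))}$ if it can be solved in time $2^{O(t(n))}$ and, assuming ETH, cannot be solved in time $2^{o(t(n))}$. We prove the following.

- For a symmetric algebra with a flexible atom, a condition on the atoms determines whether the NSP can be solved in time $2^{O(n\log n)}$ or requires time $2^{n^{2-o(1)}}$ under ETH (Theorem 13).
- There is a symmetric five-atom algebra with a normal representation whose NSP has complexity $2^{\Theta(n^{3/2})}$ (Theorem 16).
- On the lower side of the gap, the complexities $2^{\Theta(n)}$ and $2^{\Theta(n\log n)}$ both occur. On the upper side, there is an algebra whose NSP can be solved in time $2^{o(n^2)}$ (Section 6).

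These four algebras satisfy (II), and each has a variant with the same bounds that satisfies (I). So neither criterion implies more than a $2^{\Omega(n)}$ lower bound, although both cover much harder problems.

The lower bounds store Boolean values on edges, and then *fold* a sparse network onto few nodes without creating new triangles. For the gap theorem, the gadgets come from Bulatov's theorem on conservative structures and the Nešetřil–Rödl theorem, a combination already used in [5]. The folding combines the constructions of Behrend [2] and Ruzsa and Szemerédi [17] with permutation networks [18]. Kowalik, Lauri and Socała [14] earlier packed $m$ clauses onto $O(m^{2/3})$ vertices to obtain a lower bound for rainbow colouring. Forming groups of logarithmic size is a standard step towards $2^{\Omega(n\log n)}$ bounds; see for example [9].

## 2 Networks and Normal Representations

From now on, relation algebras are finite and symmetric and have a normal representation, that is, one that is square, homogeneous and fully universal. Then $\mathrm{Id}$ is an atom, and we write $D$ for the set of the other atoms. A triple $(x,y,z)$ of atoms is *allowed* if $z\le x\circ y$, and *forbidden* otherwise. This does not depend on the order of the entries. Let $R\subseteq D^3$ be the set of allowed triples over $D$.

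A *network* $(V;f)$ labels the pairs of nodes by elements of $\mathbf A$. The problem $\mathrm{NSP}(\mathbf A)$ asks whether some map $V\to B$ sends every pair $(x,y)$ into $f(x,y)^{\mathfrak B}$. We may assume that $f$ is symmetric.

**Definition 1.** A *list graph* is a graph with a list $L(e)\subseteq D$ for every edge $e$. A *solution* chooses an atom from each list so that every triangle receives an allowed triple.

Call a partition of $V$ *admissible* if $\mathrm{Id}\le f(x,y)$ whenever $x$ and $y$ lie in the same class. Its *quotient* is the complete list graph on the classes in which the list of $XY$ consists of the atoms in $D$ that lie below $f(x,y)$ for all $x\in X$ and $y\in Y$. Full universality says the following.

**Proposition 2.** *A network is satisfiable if and only if the quotient by one of its at most $n^n$ admissible partitions has a solution.*

We specify algebras by listing their forbidden triples over $D$. Suppose that the finite complete $D$-labelled graphs without these triples have the amalgamation property. Then their Fraïssé limit is a normal representation of an algebra with exactly these forbidden triples over $D$ (see [3, 11]). To verify amalgamation, it suffices to label one missing edge.

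An atom $s\in D$ is *flexible* if $(s,x,y)\in R$ for all $x,y\in D$. Such an atom can always label the missing edge. It also turns a list graph into an equivalent network on the same nodes: label all non-edges by $s$.

We often *glue* two list graphs along a subgraph that is induced in both. Every triangle of the union then lies in one of the parts. Hence the solutions of the union are the compatible pairs of solutions.

By the sparsification lemma [12] and the usual local reductions, ETH excludes time $2^{o(m)}$ for 3-SAT and for positive 1-in-3-SAT, where $m$ counts variables and clauses. This remains true if every clause has three distinct variables and every variable has boundedly many occurrences. Logarithms are to base 2.

## 3 Foldings

**Definition 3.** A *folding* of a graph $G$ is a map $h$ on its vertices such that the edges of $G$ have pairwise distinct two-element images, and every triangle of the image graph $h(G)$ is the image of a triangle of $G$.

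If $G$ is a list graph, we transfer its lists to $h(G)$. The two list graphs then have the same solutions.

### 3.1 Dense Foldings

The first lemma is a colouring version of Behrend's construction [2].

**Lemma 4.** *Fix $T$. In time $2^{O(\ell)}$ one can compute a colouring $\chi$ of $\{0,\dots,2^\ell-1\}$ with $2^{O(\sqrt\ell)}$ colours and the following property. If $y,y',y''$ have the same colour and $py+p'y'=(p+p')y''$ for positive integers $p,p'$ with $p+p'\le T$, then $y=y'=y''$.*

*Proof.* Let $r=\lceil\sqrt\ell\rceil$ and $K=2^r$. Write $y$ in base $K$ with digits $y_0,\dots,y_{r-1}$. Its colour consists of $\sum_j y_j^2$ and the numbers $\lfloor Ty_j/K\rfloor$. There are at most $rK^2T^r$ colours.

Given $y,y',y''$ as in the statement, put $c_j=p(y_j-y''_j)+p'(y'_j-y''_j)$. Then $|c_j|<K$ and $\sum_jc_jK^j=0$, so all $c_j$ vanish. Thus the digit vector of $y''$ is a proper convex combination of the other two. All three have the same Euclidean norm, so they coincide. ∎

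**Lemma 5.** *Fix $t$. Let $Q_0$ be a bipartite graph with at most $4^\ell$ nodes and maximum degree at most $t$. Obtain $Q$ by replacing each edge by a path of length $4\ell-1$. Let $G$ be a graph covered by vertex sets $V_\beta$, for $\beta\in V(Q)$, called blocks. Suppose that*

- *every block has at most $t$ vertices,*
- *every edge of $G$ lies in a block, and*
- *distinct blocks meet only if they are adjacent in $Q$.*

*Then a folding of $G$ onto at most $2^{\ell+O(\sqrt\ell)}$ vertices can be computed in time $2^{O(\ell)}$.*

*Proof.* We first give each node $\beta$ of $Q$ an *address* $(x_\beta,y_\beta)\in\{0,\dots,2^\ell-1\}^2$, also viewed as a string of $2\ell$ bits. The nodes of $Q_0$ get distinct addresses. Split the edges of $Q_0$ into $t$ matchings. Each matching, directed from one side to the other, extends to a permutation of the addresses.

By the Beneš–Waksman construction [18], such a permutation can be written efficiently as a product of $4\ell-1$ permutations, each of which changes at most one bit of any address. We assign addresses along the paths of $Q$ by following these steps. Adjacent nodes then have addresses that differ in at most one bit, and each address is used $O(\ell)$ times.

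Next, greedily give each node one of $O(\ell)$ *tags*, so that distinct nodes have different tags if they have the same address or are at distance at most two. The graph $Q$ is bipartite, and we use disjoint sets of tags on its two sides.

A vertex of $G$ lies in at most two blocks. We can therefore choose *indices* $i(v)\in\{1,\dots,2t\}$ that are distinct within each block. Take $\chi$ from Lemma 4 with $T=2t$. The *record* of $v$ in a block $V_\beta\ni v$ is
$$\big(\mathrm{tag}(\beta),\ \chi(y_\beta),\ x_\beta+i(v)y_\beta\big).$$
Let $h(v)$ consist of $i(v)$ and the set of records of $v$.

The last entry of a record has $O(2^\ell)$ possible values. The last entry of a second record differs from it by $0$, $\pm2^j$ or $\pm i(v)2^j$ for some $j<\ell$. So $h$ takes at most $2^{\ell+O(\sqrt\ell)}$ values.

We use the following observation.

$(*)$ If both ends of an edge have a record with tag $\tau$, then these records come from the same block.

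Indeed, both blocks are equal or adjacent to a block containing the edge, so their distance is at most two.

*Edges.* The ends of an edge have different indices, and hence different images. Let $uv$ be an edge in $V_\beta$, and let $u'v'$ be an edge with $h(u')=h(u)$ and $h(v')=h(v)$. By $(*)$, the edge $u'v'$ lies in a block $V_\gamma$ with the tag of $\beta$. The last entries of the two records determine the address, so $\gamma=\beta$. The indices now give $u'=u$ and $v'=v$.

*Triangles.* Let $w_1,w_2,w_3$ form a triangle in $h(G)$, with indices $i_1<i_2<i_3$. Their sets of tags intersect pairwise, and each contains at most one tag from each side of $Q$. Hence they have a common tag $\tau$.

Let $z_j$ be the last entry of the record of $w_j$ with tag $\tau$. By $(*)$, the edge $w_jw_k$ comes from a block with tag $\tau$. The address $(x_{jk},y_{jk})$ of this block satisfies $z_k-z_j=(i_k-i_j)y_{jk}$. Therefore
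$$(i_2-i_1)y_{12}+(i_3-i_2)y_{23}=(i_3-i_1)y_{13}.$$
The records show that the three numbers $y_{jk}$ have the same colour, so they are equal. Then the $x_{jk}$ are equal too, and the three blocks coincide. Indices are distinct within that block, so the three edges form a triangle of $G$. ∎

### 3.2 Foldings with a Prescribed Part

The next lemma compresses less, but it allows us to fix part of the image.

**Lemma 6.** *Fix $d\ge2$. Let $G$ have at most $q^3$ vertices and maximum degree at most $d$. Let $S$ be a set of edges of $G$ at pairwise distance at least five. Let $h$ map their ends to a bipartite graph $H$ of maximum degree at most $q$, inducing a bijection $S\to E(H)$. Then $h$ extends in polynomial time to a folding that sends all other vertices into a set $Z$ of $O(q^2)$ new vertices.*

*Proof.* Let $G^2$ join the distinct vertices at distance at most two in $G$. We extend $h$ one vertex at a time, maintaining three properties of its current domain $X$.

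1. Every image has at most $q$ preimages, and distinct vertices at distance at most four in $G$ have distinct images.
2. Distinct edges of $G^2[X]$ have distinct images.
3. Every triangle of $h(G[X])$ is the image of a triangle of $G[X]$.

These hold initially. The graph $J=h(G^2[X])$ has maximum degree at most $d^2q$.

For a new vertex $v$, choose $h(v)=c\in Z$ with fewer than $q$ preimages, and at distance at least three in $J$ from $h(u)$ for every $u\in X$ within distance four of $v$. Unused elements of $Z$ count as isolated vertices. At most $q^2+d^5\cdot3d^4q^2$ choices are excluded, so a set $Z$ of size $O(q^2)$ suffices.

Property 1 is preserved. The new edges of $G^2$ have images outside $J$, and these images are distinct by property 1. This gives property 2.

A triangle with exactly one new edge $c\,h(u)$ would give a path of length two from $c$ to $h(u)$ in $J$, which is excluded. Suppose that a triangle has two new edges, the images of $vu$ and $vu'$. Its third edge is the image of an edge of $G[X]$, and also of the edge $uu'$ of $G^2[X]$. By property 2 these edges coincide, so $vuu'$ is a triangle of $G$. ∎

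### 3.3 Ladders

In this subsection, $\top,\bot\in D$ are atoms such that $(\top,\top,\top)$ and $(\top,\bot,\bot)$ are allowed and $(\top,\top,\bot)$ is forbidden.

A *ladder of length $r$* has vertices $u_0,\dots,u_r,w_0,\dots,w_r$. It has edges $u_iu_{i+1}$ and $w_iw_{i+1}$ with list $\{\top\}$, and *rungs* $u_iw_i$ and $u_{i+1}w_i$ with list $\{\top,\bot\}$. Its solutions are exactly the two choices in which all rungs agree.

A *system* is a set of constraints on variables with values in $\{\top,\bot\}$. Each constraint has the form $x=\top$, $x=\bot$, or $R(x,y,z)$ with distinct $x,y,z$.

**Lemma 7.** *Let $H$ be bipartite of maximum degree at most $q$. Let $\Phi$ be a system of size $O(q^3)$ whose variables include the edges of $H$. In polynomial time one can construct a list graph $C$ with these properties:*

- *$C$ contains $H$ as an induced subgraph and has $O(q^2)$ further vertices;*
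- *all lists of $C$ are contained in $\{\top,\bot\}$;*
- *a map $E(H)\to\{\top,\bot\}$ extends to a solution of $C$ if and only if it extends to a solution of $\Phi$.*

*Proof.* Take the disjoint union of an edge for each variable, an edge with a one-element list for each unary constraint, and a triangle for each ternary constraint. All other lists are $\{\top,\bot\}$. For each variable, join the edges that represent it in a chain, using ladders of length five. This graph expresses $\Phi$, has bounded degree, and has $O(q^3)$ vertices. Apply Lemma 6, with a constant multiple of $q$, to the edges introduced for the variables in $E(H)$. ∎

For a bipartite graph $H$ with sides $U$ and $W$, define $\mathrm{Lad}(H)$ as follows. Every vertex $v$ has three copies $v_0=v,v_1,v_2$. For every edge $uw$ with $u\in U$, the six copies of its ends carry a ladder of length two. We call the copy of $H$ on level 0 the *base* and the copy on level 2 the *top*. Let $\pi(v_i)=v$.

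**Lemma 8.** *Let $\sigma\colon E(H)\to\{+,-\}$. Let $\pi$ map a graph to $H$ so that every edge goes to an edge or to a vertex. Give an edge $e$ the sign $\sigma(\pi(e))$ in the first case and $+$ in the second. Then every closed walk shorter than the girth of $H$ is positive, that is, the product of its signs is $+$.*

*Proof.* The projected walk lies in a forest, so it traverses every edge an even number of times. ∎

## 4 A Flexible Atom

In this section $\mathbf A$ has a flexible atom $s$. Let $\mathfrak D$ be the structure on $D$ with the relation $R$ and all unary relations. Its polymorphisms are the operations that preserve $R$ and always return one of their arguments. A two-element set $\{a,b\}\subseteq D$ is a *projective pair* if every polymorphism of $\mathfrak D$ restricts to a projection on it.

**Theorem 9** (Bulatov [7]). *If $\mathfrak D$ has no projective pair, then $\mathrm{CSP}(\mathfrak D)$ is in P.*

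**Theorem 10** (Nešetřil and Rödl [16]). *Let $\mathcal K$ be the class of finite graphs, with edge labels from a fixed finite set, that omit a given set of labelled triangles. For every $F\in\mathcal K$ and every $c$ there is $G\in\mathcal K$ with the following property. For every $c$-colouring of the edges of $G$, there is a copy of $F$ in which the colour of an edge depends only on its label.*

This form follows by applying the theorem for ordered structures once for each label.

**Lemma 11.** *For every $r$ there is a list graph $G_r$ with solutions $\lambda_1,\dots,\lambda_r$ and lists $L(e)=\{\lambda_1(e),\dots,\lambda_r(e)\}$ that has the following property. Write $\lambda=(\lambda_1,\dots,\lambda_r)$. For every solution $\sigma$ there is an $r$-ary polymorphism $g$ of $\mathfrak D$ such that, for each $x\in D^r$, some edge $e$ satisfies $\lambda(e)=x$ and $\sigma(e)=g(x)$.*

*Proof.* Use labels from $D^r$, and omit the triangles that are forbidden in some coordinate. Let $F$ be the disjoint union of all remaining labelled triangles. Every label occurs in $F$, because $s$ is flexible. Theorem 10 with $c=|D|$ gives $G_r$ and its labelling $\lambda$.

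For a solution $\sigma$, there is a copy of $F$ on which $\sigma=g\circ\lambda$ for some $g\colon D^r\to D$. The lists force $g$ to return one of its arguments. The triangles of $F$ force it to preserve $R$. ∎

Let $\{a,b\}$ be a projective pair. A *gadget* is a list graph with distinguished edges, its *ports*, which have list $\{a,b\}$ and are at pairwise distance at least two. It *defines* the set of tuples that its solutions take on the ports.

**Lemma 12.** *There are gadgets defining $\{(a,a),(b,b)\}$ and $\{(b,a,a),(a,b,a),(a,a,b)\}$.*

*Proof.* Let $X$ be the set of edges of $G_2$ with list $\{a,b\}$. No solution is constant on $X$, since this would give a polymorphism with $g(a,b)=g(b,a)$. Choose a minimal $X'\subseteq X$ on which no solution is constantly $a$. The solutions $\lambda_1$ and $\lambda_2$ show that $|X'|\ge2$.

Pick distinct $e,e'\in X'$ and shrink the other lists in $X'$ to $\{a\}$. By minimality, the resulting list graph $N_a$ permits $(a,b)$ and $(b,a)$ on $(e,e')$, but not $(a,a)$. In the same way we obtain $N_b$, which permits $(a,b)$ and $(b,a)$ but not $(b,b)$.

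Glue copies of $N_a,N_b,N_a,N_b$ in a chain, so that the $j$-th copy has the distinguished edges $e_{j-1}$ and $e_j$. Two consecutive distinguished edges share at most one vertex. An edge can be glued in two orientations, so we can ensure that no vertex lies in three consecutive distinguished edges. The ends of $e_0$ then lie only in the first two copies, and the ends of $e_4$ only in the last two.

The chain is therefore a gadget with ports $e_0,e_4$. It permits $(a,a)$ and $(b,b)$, but not $(a,b)$. Gluing two such chains along both ports, in opposite directions, gives the first gadget, which we call the *equality gadget*.

For the second gadget, start with $G_3$. For each $x\in\{(b,a,a),(a,b,a),(a,a,b)\}$, add a new port $p_x$ and join it by an equality gadget to every edge $e$ with $\lambda(e)=x$. By Lemma 11, in any solution the ports have the values $g(x)$ for a single polymorphism $g$. Since $g$ is a projection on $\{a,b\}$, exactly one port has value $b$. The solutions $\lambda_1,\lambda_2,\lambda_3$ extend to the gadget and give all three possibilities. ∎

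**Theorem 13.** *Let $\mathbf A$ be symmetric with a flexible atom.*

1. *If $\mathfrak D$ has no projective pair, then $\mathrm{NSP}(\mathbf A)$ can be solved in time $2^{O(n\log n)}$.*
2. *Otherwise there is a constant $C$ such that, assuming ETH, $\mathrm{NSP}(\mathbf A)$ cannot be solved in time $2^{O(n^2/2^{C\sqrt{\log n}})}$.*

*Proof.* A list graph is an instance of $\mathrm{CSP}(\mathfrak D)$ whose variables are the edges. So the first statement follows from Proposition 2 and Theorem 9.

For the second, take an instance of positive 1-in-3-SAT of size $m$ with boundedly many occurrences of each variable. Let $Q_0$ be its incidence graph, let $\ell$ be minimal with $m\le4^\ell$, and let $Q$ be as in Lemma 5.

Introduce one port for each edge of $Q$. At each node of $Q$, attach a gadget to the ports of the incident edges. For a clause, use the second gadget of Lemma 12. For every other node, use a chain of equality gadgets that makes all its ports agree. The resulting list graph has a solution if and only if the instance is satisfiable.

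The vertex sets of these gadgets are blocks as in Lemma 5. Fold the graph, pad it with isolated vertices, and label all non-edges by $s$. This gives an equivalent network with $n=\lceil2^{\ell+c\sqrt\ell}\rceil$ nodes, for a constant $c$. If $C>2c$, then
$$n^2/2^{C\sqrt{\log n}}=O\big(4^\ell\, 2^{(2c-C)\sqrt\ell}\big)=o(m).$$
An algorithm with the stated running time would therefore contradict ETH. ∎

In particular, a second forbidden monochromatic triple can strengthen the conclusion of criterion (II) considerably.

**Corollary 14.** *Let $\mathbf A$ be symmetric with a flexible atom. If $(a,a,a)$ and $(b,b,b)$ are forbidden and $(a,a,b)$ is allowed, then $\mathrm{NSP}(\mathbf A)$ requires time $2^{n^{2-o(1)}}$ under ETH.*

*Proof.* The relation $R\cap\{a,b\}^3$ is the 1-in-3 relation or the not-all-equal relation. All idempotent polymorphisms of either relation are projections. ∎

## 5 No Flexible Atom

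The algebra $\mathbf A_{\rm met}$ has, besides $\mathrm{Id}$, two *short* atoms $a^+,a^-$ and two *long* atoms $b^+,b^-$. A triple over $D$ is forbidden if and only if it has at least two short entries and the product of its signs is negative.

If we read $a^+,b^+,b^-,a^-$ as the distances $1,2,3,4$, then the allowed triples are the metric triangles of perimeter at most 10. This class of metric spaces belongs to Cherlin's catalogue [8]. We check the properties that we need directly.

**Proposition 15.** *$\mathbf A_{\rm met}$ has a normal representation and satisfies (II).*

*Proof.* Suppose that only the edge $uv$ is unlabelled. Let $uwv$ and $uw'v$ be distinct paths of short edges. The paths $wuw'$ and $wvw'$ both have the sign of $ww'$. Hence $uwv$ and $uw'v$ have the same sign $\varepsilon$. Label $uv$ by $b^\varepsilon$, or by $b^+$ if there is no such path. This proves amalgamation.

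An equivalence relation that contains some $x\in D$ contains $b^+\le x\circ x$, and hence contains $b^+\circ b^+=1$. So the automorphism group is primitive. Finally, $(a^-,a^-,a^-)$ is forbidden. ∎

**Theorem 16.** *$\mathrm{NSP}(\mathbf A_{\rm met})$ can be solved in time $2^{O(n^{3/2})}$. Assuming ETH, it cannot be solved in time $2^{o(n^{3/2})}$.*

*Proof.* **Upper bound.** By Proposition 2, it suffices to solve complete list graphs with non-empty lists. Replacing $a^\varepsilon$ by $b^\varepsilon$ keeps allowed triples allowed. We may therefore delete $a^\varepsilon$ from every list that contains $b^\varepsilon$. Now the sign of an edge determines its atom.

Let $F$ be the graph of the edges whose lists contain no long atom. Greedily choose a maximal subgraph $F_0$ of $F$ without 4-cycles. Any two vertices have at most one common neighbour in $F_0$, so $F_0$ has $O(n^{3/2})$ edges. We try all assignments to these edges.

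In a solution every 4-cycle of short edges is positive, because its two halves both have the sign of a diagonal. Each edge of $F\setminus F_0$ closes a 4-cycle with three edges of $F_0$, so its value is forced. Assign these values. Then apply the following rule for as long as possible: if two edges of a triangle have short values, the third receives the product of their signs. Discard the assignment if a required sign is unavailable or contradicts an earlier value.

All these steps are forced. If no conflict occurs, give each remaining edge a long atom from its list. Every triangle with two short edges has been checked by the rule, so we have a solution.

**Lower bound.** Put $\top=a^+$ and $\bot=b^-$. A triple over $\{\top,\bot\}$ is allowed unless it contains $\top$ exactly twice. Thus Section 3.3 applies.

Take a 3-SAT instance of size $m$. Let $H$ be a graph with one edge for each variable, chosen inside the incidence graph of a projective plane of prime order $\Theta(m^{1/3})$. Then $H$ is bipartite, with sides $U$ and $W$. It has girth at least six, maximum degree $O(m^{1/3})$, and $O(m^{2/3})$ vertices.

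Take two copies $\mathrm{Lad}^+$ and $\mathrm{Lad}^-$ of $\mathrm{Lad}(H)$ with a common base, and make two changes.

- The base edges get the list $\{a^+,a^-\}$. The value $a^+$ means that the variable is true.
- In $\mathrm{Lad}^-$, the edges $u_0u_1$ with $u\in U$ get the list $\{a^-\}$.

The triangle $u_0u_1w_0$ has at least two short edges, so it must be positive. It follows that in any solution, the top edge above $uw$ in $\mathrm{Lad}^\varepsilon$ has value $\top$ if and only if $uw$ has value $a^\varepsilon$. So each literal has a top edge that is $\top$ exactly when the literal is false.

For a clause whose literals have the top edges $x,y,z$, introduce new variables $p,p'$ and the constraints
$$R(x,y,p),\qquad R(p,z,p'),\qquad p'=\bot.$$
They cannot be satisfied if $x=y=z=\top$. Otherwise they are satisfied by $p=x\wedge y$.

Apply Lemma 7 to this system and the disjoint union of the two tops, with $q=O(m^{1/3})$. Glue the resulting list graph $C$ to the tops, and label every non-edge by $b^+\cup b^-$. This network has $n=O(m^{2/3})$ nodes. If it is satisfiable, then so is the formula.

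Conversely, view a satisfying assignment as a map $\sigma\colon E(H)\to\{+,-\}$. Give the edges of both copies of $\mathrm{Lad}(H)$ the values described above, and extend them to a solution of $C$. Let $\eta$ be $-$ on the vertices $u_1,u_2$ of $\mathrm{Lad}^-$ with $u\in U$, and $+$ elsewhere. An edge $xy$ of $\mathrm{Lad}^+\cup\mathrm{Lad}^-$ has the sign from Lemma 8 multiplied by $\eta(x)\eta(y)$. These extra factors cancel along closed walks. Hence all triangles and 4-cycles of $\mathrm{Lad}^+\cup\mathrm{Lad}^-$ are positive. In particular, we have a solution of the whole list graph.

It remains to label the non-edges. Every negative short edge has an end in the base. The further vertices of $C$ are at distance at least three from the base. So every 4-cycle containing a negative short edge lies in $\mathrm{Lad}^+\cup\mathrm{Lad}^-$, and consequently all 4-cycles of short edges are positive.

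For a non-edge $xy$, all paths of two short edges from $x$ to $y$ therefore have the same sign $\varepsilon$. Give $xy$ the value $b^\varepsilon$, or $b^+$ if there is no such path. No forbidden triple arises, so the network is satisfiable. Since $n^{3/2}=O(m)$, the lower bound follows. ∎

## 6 Examples

The next three algebras have a flexible atom $s$ and a forbidden triple $(a,a,a)$. They satisfy (II), because $s\le x\circ x$ for all $x\in D$ and $s\circ s=1$.

**Example 17** (Relation algebra #17). This is the algebra of the triangle-free Henson graph, treated in [4]. Here $D=\{a,s\}$, and only $(a,a,a)$ is forbidden. Its NSP has complexity $2^{\Theta(n)}$.

The proof in [4] yields a pp-construction of positive 1-in-3-SAT by [1]. The resulting reduction has linear size, which gives the lower bound.

For the upper bound, start with the partition into singletons, and abandon any partition that is not admissible. If the quotient has an edge with an empty list, merge its ends. If it has a triangle with three lists $\{a\}$, branch on which two of its vertices to merge. Otherwise, choosing $s$ wherever possible gives a solution. The search tree has at most $3^n$ leaves.

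Next, let $\mathbf A_{\rm par}$ have $D=\{a,b,s\}$, with $(a,a,a)$ and $(a,b,b)$ forbidden. A triple over $\{a,b\}$ is allowed if and only if $a$ occurs an even number of times. This algebra shows that the first bound in Theorem 13 is optimal under ETH.

**Theorem 18.** *$\mathrm{NSP}(\mathbf A_{\rm par})$ can be solved in time $2^{O(n\log n)}$. Assuming ETH, it cannot be solved in time $2^{o(n\log n)}$.*

*Proof.* In a quotient, choose $s$ wherever possible. What remains is a system of linear equations over $\mathbb Z_2$. This gives the upper bound.

For the lower bound, put $\top=b$ and $\bot=a$. The systems of Section 3.3 then express linear equations over $\mathbb Z_2$ with linear overhead, using partial sums.

Take a 3-SAT instance of large size $m$. Let $g=\lfloor(\log m)/30\rfloor$ and $k=2^{3g}\le m^{1/10}$. Split the clauses into a set $U$ of $N=\lceil m/g\rceil$ groups of at most $g$ clauses each. A group has at most $k$ satisfying assignments to its own variables.

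Take a set $W$ of $3N$ vertices. We build a bipartite graph $H$ on $U\cup W$ with one edge at $u$ for each satisfying assignment of the group $u$. Add the edges one at a time, always joining $u$ to a vertex of $W$ that has degree less than $k$ and distance at least nine from $u$. At most $N+k^8\le2N$ vertices are excluded. Thus $H$ has maximum degree at most $k$ and girth at least ten.

Let $y_e\in\mathbb Z_2$ indicate that the edge $e$ has value $\top$. For each group $u$ and each propositional variable $X$ occurring in it, consider the equations
$$\sum_{e\ni u}y_e=1,\qquad \sum_{e\ni u,\ e\text{ makes }X\text{ true}}y_e=X .$$
Their total size is $O(Nkg)=O(m^{1.1})$. Lemma 7 expresses them by a list graph $C$ with $O(m^{0.74})$ further vertices.

Glue $C$ to the top of $\mathrm{Lad}(H)$. Relabel the base edges by $\mathrm{Id}\cup a$, label pairs of distinct vertices of $W$ by $a\cup b\cup s$, and label all other non-edges by $1$. The resulting network has $n=O(m/\log m)$ nodes.

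Suppose that the network is satisfied. The triangle $u_0u_1w_0$ shows that the top edge above $uw$ is $\top$ exactly if $u$ and $w$ have the same image. The vertices of $W$ have distinct images, so at most one edge at $u$ has $y_e=1$. By the first equation, exactly one does. By the second, the selected assignments agree on common variables. Hence the formula is satisfiable.

Conversely, a satisfying assignment selects one edge at each $u\in U$. Let $\sigma$ be $+$ on the selected edges and $-$ on the others. Contract the selected base edges. The resulting partition is admissible, and each non-trivial class is a star with its centre in $W$. Give every other edge of $\mathrm{Lad}(H)$ the value $b$ or $a$, according to whether its sign from Lemma 8 is $+$ or $-$. Extend these values to a solution of $C$.

Two edges that become parallel lie on a closed walk of length at most six in $\mathrm{Lad}(H)$ whose other edges are selected. By Lemma 8 they have the same value. A triangle of the contracted graph either lies in $C$ or lifts, by inserting selected edges, to a closed walk of length at most nine in $\mathrm{Lad}(H)$. In both cases it is allowed. Giving the remaining pairs of classes the value $s$ solves the quotient.

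Since $n\log n=O(m)$, the lower bound follows. ∎

**Example 19** (The $o(1)$ is necessary). Let $D=\{a,b,s\}$, with $(a,a,a)$, $(a,b,b)$ and $(b,b,b)$ forbidden. By Corollary 14, the NSP requires time $2^{n^{2-o(1)}}$ under ETH. We show that time $2^{o(n^2)}$ suffices.

In each quotient, delete the edges whose lists contain $s$. Every remaining triangle must contain exactly one $b$. Whenever two edges of a triangle have values, assign the forced value to the third, or reject. When this process stops, choose a triangle none of whose edges has a value, and branch on its at most three solutions. If there is no such triangle, the remaining problem is an instance of 2-SAT.

The triangles chosen along one branch are edge-disjoint. Any other triangle in their union would have its edges in three different chosen triangles. But then the last of these edges would already have had a value when its triangle was chosen. So every edge of the union lies in exactly one triangle. By the theorem of Ruzsa and Szemerédi [17], such a graph has $o(n^2)$ edges. The search tree therefore has depth $o(n^2)$.

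**Example 20** (Two equivalence classes). Let $\mathbf A$ be any of the four algebras above. Take two disjoint copies of its normal representation and put a new atom $r$ between them. The result is a normal representation of an algebra $\mathbf A'$, in which a triple containing $r$ is allowed if and only if $r$ occurs exactly twice. The complement of $r$ is an equivalence relation with two classes, so $\mathbf A'$ satisfies (I).

The problem $\mathrm{NSP}(\mathbf A)$ is the special case of $\mathrm{NSP}(\mathbf A')$ in which no label contains $r$. Conversely, we can solve an $\mathbf A'$-network by trying all $2^n$ ways to distribute its nodes between the copies, checking the labels across, and solving two $\mathbf A$-networks. Hence all the bounds stated for $\mathbf A$ also hold for $\mathbf A'$.

## 7 Conclusion and Future Work

Under ETH, each hardness criterion of [4] covers problems of complexity $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$, $2^{\Theta(n^{3/2})}$ and $2^{n^{2-o(1)}}$. For symmetric algebras, a flexible atom rules out the range between the second and the fourth of these. We leave the following questions open.

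- Which algebras in the first case of Theorem 13 can be solved in time $2^{O(n)}$?
- Is $3/2$ the only exponent strictly between 1 and 2 that occurs for a symmetric algebra with a normal representation?
- Does the gap theorem hold without symmetry? The proof of Lemma 12 uses that an edge can be glued in either orientation.
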